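# SECOND-ORDER CONTINGENT DERIVATIVES OF PERTURBATION MAPS AT ALMOST EVERY EFFICIENT POINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider finite-dimensional set-valued problems whose feasible value map is closed and locally bounded. We describe the second-order contingent derivatives of this map and of the perturbation map at almost every efficient point of a manifold, in almost every tangent direction, when no tangent vector is an ordering direction. On a $C^2$ manifold the derivatives are translated cones that obey one order relation. Every measurable pair of such cones, even in the direction, can be prescribed on a flat manifold outside a set of small measure. On manifolds of class $C^{1,\alpha}$ for all $\alpha<1$, arbitrary measurable nested closed sets can be prescribed in the same sense. Consequently, the minimal point inclusion of Khan and Ward holds almost everywhere on $C^2$ hypersurfaces without a qualification condition, but can fail almost everywhere in higher codimension or with lower smoothness.

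*2020 Mathematics Subject Classification.* 90C29, 90C31, 49J53, 28A75.

*Key words and phrases.* Perturbation map, efficient frontier, second-order contingent derivative, second-order S-derivative, prescribed projections.

## 1. INTRODUCTION

Sensitivity analysis asks how optimal values respond to changes in the data. With several objectives these values form a set, and the response is measured by derivatives of set-valued maps. The standard model is

$$\operatorname{Min}_C f(p,x)\quad\text{subject to } p\in H(x),$$

with feasible value map $G(x)=f(H(x),x)$ and perturbation map $Q(x)=\operatorname{Min}_CG(x)$. We call $\operatorname{gph}Q$ the efficient frontier.

Tanino [17] and Shi [16] compared the first-order derivatives of $G$ and $Q$. Khan and Ward [7] carried the comparison to second order. When $G$ is dominated by $Q$, their results give, at $z\in\operatorname{gph}Q$ and in a direction $w$,

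$$D^2(G+C)(z,w)(x)=D^2Q(z,w)(x)+C,\tag{1.1}$$

$$\operatorname{Min}_C D^2G(z,w)(x)\subset D^2Q(z,w)(x).\tag{1.2}$$

They assume a condition on the second-order S-derivative, or second-order directional compactness, or second-order compact approximability. Related formulas appear in [2], [10], [12], [18]. These results concern a given point, under hypotheses to be checked there.

Khan and Ward also remark that a second-order contingent set may be empty or disconnected. This suggests a question that we have not found in the literature. Is such behavior, and the need for qualification conditions, confined to a negligible part of the frontier? More precisely, *which pairs $(D^2Q,D^2G)$ can occur on a set of positive measure?*

We answer this in finite dimensions, for closed and locally bounded $G$. We work on the part of the frontier lying in a manifold $M$, of any positive dimension and codimension, whose tangent spaces contain no ordering direction.

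- If $M$ is $C^2$, both derivatives are almost everywhere cones translated by half the second fundamental form. The cones are nested, even in $w$, and tied by one order relation (Theorem 4.1). No further restriction holds, even for flat $M$ (Theorem 4.5).
- If $M$ is only required to be $C^{1,\alpha}$ for all $\alpha<1$, the derivatives are still nested and invariant under tangent translations, but they can otherwise be arbitrary measurable fields of closed sets (Theorem 4.6).
- Formulas (1.1) and (1.2) hold almost everywhere on $C^2$ hypersurfaces with no qualification condition. Neither the codimension nor the smoothness can be relaxed in the ways just described (Corollaries 4.2 and 4.7).

The two converse theorems prescribe the derivatives over a unit cube outside a set of arbitrarily small measure.

The closest almost-everywhere results that we know concern Peano derivates of real functions [4], [9] and higher-order differentiability of sets [1], [11], [15]. They study differentiability and infinite derivatives, whereas we describe whole tangent sets and their relation to an ordering. Our density arguments are in the spirit of Cassels' lemma on limsup sets [3] and Preiss' translation invariance of tangent measures [13]. One construction uses Falconer's theorem on prescribed projections [5]. The other refines the familiar Cantor-type examples of $C^{1,\alpha}$ functions without a second-order Lusin property (cf. [8]).

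Section 2 fixes the notation. Section 3 contains the lemmas on tangent sets and the tools for the constructions. Section 4 gives the results on perturbation maps.

## 2. PRELIMINARIES

Let $X$ and $Y$ be finite-dimensional spaces, where $X=\{0\}$ is allowed, and put $Z=X\times Y$. Let $C\ne\{0\}$ be a closed, pointed, convex cone in $Y$, and put $\hat C=\{0\}\times C$. All cones contain the origin; cones other than ordering cones need not be convex.

Throughout, $G:X\rightrightarrows Y$ has closed graph and is locally bounded, and $Q=\operatorname{Min}_CG$. The values of $G$ are compact, so $G+C=Q+C$.

**Definition 2.1.** For $S\subset Z$ and $z,w\in Z$, the second-order contingent set $T^2(S,z,w)$ consists of the limits of sequences $\zeta_k$ such that $z+t_kw+t_k^2\zeta_k\in S$ for some $t_k\downarrow0$. The second-order contingent derivative $D^2F(z,w)$ of $F:X\rightrightarrows Y$ is the map with graph $T^2(\operatorname{gph}F,z,w)$.

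**Definition 2.2** ([7]). The graph of the second-order S-derivative $D_S^2F(z,w)$ consists of the limits of $\beta_k[\alpha_k(z_k-z)-w]$. Here $\alpha_k,\beta_k>0$, $z_k\in\operatorname{gph}F$, $\alpha_k(z_k-z)\to w$, and the $X$-components of $z_k$ tend to that of $z$.

This graph is a closed cone containing $\operatorname{gph}D^2F(z,w)$. The first qualification condition of [7] is

$$D^2_SF(z,w)(0)\cap(-C\setminus\{0\})=\emptyset.\tag{2.1}$$

**Definition 2.3.** A $C^1$ submanifold $M\subset Z$ of dimension $n\ge1$ is *admissible* if $T_zM\cap\hat C=\{0\}$ for all $z\in M$.

For a hypersurface, this says that the $Y$-component of a normal is strictly positive on $C\setminus\{0\}$. It is a counterpart of the normal minimality used in [7].

Let $\pi:Z\to N_z:=Z/T_zM$ be the quotient map. By admissibility, $C_z:=\pi(\hat C)$ is a closed, pointed, convex cone, and $\pi c\ne0$ for $c\in\hat C\setminus\{0\}$. Hence, if $\operatorname{gph}D^2F=\pi^{-1}(\Gamma)$, then

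$$\operatorname{gph}(D^2F+C)=\pi^{-1}(\Gamma+C_z),\qquad \operatorname{gph}\operatorname{Min}_CD^2F=\pi^{-1}(\operatorname{Min}_{C_z}\Gamma).\tag{2.2}$$

If $M$ is $C^2$, its second fundamental form is $\mathrm{II}_z(w)=\pi\gamma''(0)$, where $\gamma$ is a $C^2$ curve in $M$ with $\gamma(0)=z$ and $\gamma'(0)=w$. "Almost every $(z,w)$" refers to Lebesgue measure in charts of the tangent bundle $TM$.

For the constructions, fix any subspace $T$ of dimension $n\geq1$ with $T\cap\hat C=\{0\}$. Choose $e\in\hat C\setminus\{0\}$ and a complement $N$ of $T$ containing $e$. Write $Z=T\times N$, with a Euclidean structure in which $T=\mathbb R^n$, $T\perp N$ and $|e|=1$. Now $\pi$ is the projection onto $N$, and we put $C_N=\pi(\hat C)$.

Let $I_0=[0,1]^n$, and give $\Omega=I_0\times S^{n-1}$ the product probability measure. A *field* is a closed-valued map $\Omega\rightrightarrows N$, with measurability understood as in [14, Chapter 14]. A field or a subset of $\Omega$ is *even* if it is invariant under $(a,d)\mapsto(a,-d)$.

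We use Falconer's theorem for projections onto hyperplanes in the following form.

**Theorem 2.4** ([5]). *Let $\mathcal L$ be a measurable set of lines in $\mathbb R^n$, $n\ge2$. There is a Borel set that is met by almost every line of $\mathcal L$ and missed by almost every other line.*

## 3. AUXILIARY RESULTS

Let $S\subset Z$ be arbitrary. For an open ball $O$ from a fixed countable base and $j\in\mathbb N$, define the closed set

$$\mathcal W(O,j)=\{(z,w)\mid (z+tw+t^2O)\cap S=\emptyset\ \text{ for } 0<t<1/j\}.$$

Then $\zeta\notin T^2(S,z,w)$ if and only if $(z,w)\in\mathcal W(O,j)$ for some $O\ni\zeta$ and some $j$.

**Lemma 3.1.** *If $M$ is a $C^1$ submanifold, then $T^2(S,z,w)+T_zM=T^2(S,z,w)$ for almost every $(z,w)\in TM$.*

*Proof.* By the theorems of Lebesgue and Fubini, we may assume that $w$ is a density point in $T_zM$ of each section $\{w'\in T_zM\mid(z,w')\in\mathcal W(O,j)\}$ containing it.

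Let $p_k=z+t_kw+t_k^2\zeta_k\in S$ with $t_k\downarrow0$ and $\zeta_k\to\zeta$. Suppose that $\zeta+\xi\notin T^2(S,z,w)$ for some $\xi\in T_zM$. Choose $O\ni\zeta+\xi$ and $j$ with $(z,w)\in\mathcal W(O,j)$. For $\xi'\in T_zM$ we have

$$p_k=z+t_k(w-t_k\xi')+t_k^2(\zeta_k+\xi').$$

For a small $\delta>0$ and all large $k$, the ball in $T_zM$ with center $w-t_k\xi$ and radius $\delta t_k$ therefore misses the section. This contradicts density. $\square$

For a $C^2$ curve $\gamma$, let $\mathcal K(S,\gamma,s)$ be the set of limits of

$$\frac{p_k-\gamma(s+r_k)}{t_k^2},\qquad p_k\in S,\quad t_k\downarrow0,\quad r_k=O(t_k).$$

If $\gamma(s)\in S$, this set is a cone. Call $s$ *regular* if it is a density point of each of the sets $\{s'\mid(\gamma(s'),\pm\gamma'(s'))\in\mathcal W(O,j)\}$ containing it. Almost every $s$ is regular.

**Lemma 3.2.** *If $s$ is regular, then*

$$T^2(S,\gamma(s),\pm\gamma'(s))=\tfrac12\gamma''(s)+\mathcal K(S,\gamma,s).$$

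*Proof.* Reversing the curve preserves $\mathcal K$, so we treat the plus sign. The inclusion $\subset$ follows from Taylor's formula with $r_k=t_k$.

Conversely, let $\kappa_k=(p_k-\gamma(s+r_k))/t_k^2\to\kappa$ as above, and suppose that $\zeta=\frac12\gamma''(s)+\kappa$ is not in the left side. Then $(\gamma(s),\gamma'(s))\in\mathcal W(O,j)$ for some $O\ni\zeta$ and some $j$. For $\tau\in[t_k,(1+\delta)t_k]$ put $s'=s+r_k-\tau$. Taylor's formula at $s'$ gives, uniformly in $\tau$,

$$p_k=\gamma(s')+\tau\gamma'(s')+\tau^2\left[\tfrac12\gamma''(s)+(t_k/\tau)^2\kappa_k+o(1)\right].$$

For small $\delta$ and large $k$ the bracket lies in $O$, so $(\gamma(s'),\gamma'(s'))\notin\mathcal W(O,j)$. These $s'$ fill an interval of length $\delta t_k$ at distance $O(t_k)$ from $s$. This contradicts regularity. $\square$

The cone $\mathcal K$ allows $r_k=o(t_k)$. This is what lets it detect efficient points that lie far below a given feasible point.

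**Lemma 3.3.** *Let $\gamma(s)\in\operatorname{gph}Q$, and write $\mathcal K_F=\mathcal K(\operatorname{gph}F,\gamma,s)$. Then*

$$\mathcal K_Q+\hat C\subset\mathcal K_G+\hat C\subset\mathcal K_{G+C},$$

*with equality throughout if $\mathcal K_Q\cap(-\hat C)=\{0\}$.*

*Proof.* The inclusions follow by adding $t_k^2c$ to $p_k$, for $c\in\hat C$.

Let $\kappa\in\mathcal K_{G+C}$ be given by $p_k,t_k,r_k$. Write $p_k=p_k'+c_k$ with $p_k'\in\operatorname{gph}Q$ and $c_k\in\hat C$. The sequence $p_k'$ is bounded, and its cluster points lie in $\operatorname{gph}G\cap(\gamma(s)-\hat C)=\{\gamma(s)\}$. Hence $c_k\to0$.

If $c_k/t_k^2$ has a bounded subsequence, then $\kappa\in\mathcal K_Q+\hat C$. Otherwise $\tau_k=|c_k|^{1/2}$ tends to zero and $t_k=o(\tau_k)$. A subsequence of $(p_k'-\gamma(s+r_k))/\tau_k^2$ then converges to a unit vector in $\mathcal K_Q\cap(-\hat C)$. $\square$

The last two lemmas prepare the constructions. Fix $\lambda\in(0,1)$ such that $|\pi c|\ge2\lambda|c|$ on $\hat C$.

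**Lemma 3.4.** *Let $A$ be the graph of a $\lambda$-Lipschitz map from a subset of $T$ to $N$. If $\operatorname{gph}G=B$ and $A\subset B\subset A+\hat C$, then $\operatorname{gph}Q=A$.*

*Proof.* The choice of $\lambda$ gives $(A-A)\cap\hat C=\{0\}$. Each point of $B\setminus A$ is dominated by a point of $A$. If $p\in A$ is dominated by $p'+c\in B$, where $p'\in A$ and $c\in\hat C$, then $p=p'$, and pointedness gives $c=0$. $\square$

**Lemma 3.5.** *Let $U\subset\Omega$ be measurable and even, and let $\delta>0$ and $L\ge1$. There is $\eta\in(0,1)$ such that, for every sufficiently small $t>0$, some compact null set $\Sigma\subset I_0$ has the following properties. Its $\eta t$-neighborhood has measure less than $\delta$, and for all $(a,d)\in\Omega$ outside a set of measure less than $\delta$:*

(a) *if $(a,d)\in U$, then $a+[-t,t]d$ meets $\Sigma$;*

(b) *if $(a,d)\notin U$, then $\operatorname{dist}(a+[-Lt,Lt]d,\Sigma)\ge\eta t$.*

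*Proof.* First let $U=I_0\times V$ with $V=-V$. We claim that some compact null set $P_0$ is missed by almost every line with direction outside $V$, and is met by $a+\mathbb Rd$ for all $(a,d)\in U$ outside a set of measure less than $\delta/4$.

If $V$ or its complement is null, take $\emptyset$ or $\partial I_0$, respectively. This covers $n=1$. Otherwise apply Theorem 2.4 to the lines with directions in $V$. The resulting Borel set is null by Fubini's theorem. The Jankov–von Neumann theorem selects a point of it on $a+\mathbb Rd$, measurably, for almost every $(a,d)\in U$. By Lusin's theorem the selection is continuous on a compact set of nearly full measure in $U$. Its image is $P_0$.

The set $P=P_0+\mathbb Z^n$ is closed and null, and almost every line with direction outside $V$ misses it. Take $\rho>\operatorname{diam}(P_0\cup I_0)$. Choose $\eta$ so small that the $\eta\rho$-neighborhood of $P$ meets $I_0$ in measure less than $\delta/4$, and that

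$$\operatorname{dist}(a+[-L\rho,L\rho]d,P)\ge\eta\rho$$

for all $(a,d)\in\Omega\setminus U$ outside a set of measure less than $\delta/4$.

Put $\Sigma=I_0\cap(t/\rho)P$. By periodicity, the assertions hold with exceptional proportion less than $\delta/2$ on each period cell inside $I_0$ at distance more than $(L+1)t$ from $\partial I_0$. The remaining boundary layer has measure $O(t)$.

A general $U$ differs by a set of arbitrarily small measure from a finite union of products $I_i\times V_i$, where the cubes $I_i$ tile $I_0$ and $V_i=-V_i$. Apply the first part to each $V_i$ with a smaller $\delta$. Take the union of the sets $I_i\cap(t/\rho_i)P_i$ and the smallest $\eta_i$. The boundary layers again have measure $O(t)$. $\square$

## 4. SENSITIVITY ANALYSIS

We begin with the restrictions that every problem obeys.

**Theorem 4.1.** *Let $M$ be an admissible $C^1$ manifold. For almost every $(z,w)\in TM$ with $z\in\operatorname{gph}Q$, and for $F=Q,\ G,\ G+C$, the following holds.*

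(a) *$\operatorname{gph}D^2F(z,w)=\pi^{-1}(\Gamma_F)$ for closed sets $\Gamma_Q\subset\Gamma_G\subset\Gamma_{G+C}$ in $N_z$.*

*If $M$ is $C^2$, then in addition:*

(b) *$\Gamma_F=\frac12\mathrm{II}_z(w)+K_F$, where $K_F$ is a closed cone that is unchanged when $w$ is replaced by $-w$;*

(c) *$K_Q+C_z\subset K_G+C_z\subset K_{G+C}$, with equality throughout if*

$$K_Q\cap(-C_z)=\{0\}.\tag{4.1}$$

*Proof.* Part (a) follows from Lemma 3.1. For the rest, let $\psi$ be a local $C^2$ parametrization of $M$, and put $\gamma(s)=\psi(a+sd)$. The pairs $(a,d)$ for which $s=0$ is not regular for one of the three graphs form a Borel set. For each fixed $d\ne0$, this set meets every line parallel to $d$ in a null set. It is therefore null.

Outside this set, Lemma 3.2 gives (b) with $K_F=\pi(\mathcal K_F)$. Condition (4.1) implies $\mathcal K_Q\cap(-\hat C)=\{0\}$, so (c) follows by applying $\pi$ in Lemma 3.3. $\square$

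**Corollary 4.2.** *Let $M$ be an admissible $C^2$ manifold. For almost every $(z,w)\in TM$ with $z\in\operatorname{gph}Q$, condition (4.1) implies (1.1) and (1.2) for all $x$.*

*If $M$ is a hypersurface, both formulas hold almost everywhere without (4.1). In that case, identifying $(N_z,C_z)$ with $(\mathbb R,\mathbb R_+)$, the pair $(K_Q,K_G)$ is almost everywhere one of*

$$(\{0\},\{0\}),\quad(\{0\},\mathbb R_+),\quad(\mathbb R_+,\mathbb R_+),\quad(\mathbb R_-,\mathbb R_-),\quad(\mathbb R_-,\mathbb R),\quad(\mathbb R,\mathbb R).$$

*Equality holds in (1.2) for all $x$ exactly in the first two cases.*

*Proof.* By (2.2), equality in Theorem 4.1(c) gives (1.1). This implies (1.2), since $D^2Q(x)\subset D^2G(x)\subset D^2Q(x)+C$.

If $M$ is a hypersurface and (4.1) fails, then $K_Q+C_z=N_z$, so equality holds in (c) anyway. The six pairs are all the nested pairs of cones in $\mathbb R$ with $K_Q+\mathbb R_+=K_G+\mathbb R_+$. The last assertion follows from (2.2). $\square$

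**Remark 4.3.** Wherever Theorem 4.1(b) holds, each of the three conditions of [7], imposed on $Q$ or $G$, implies (4.1). Indeed, if (4.1) fails, then $\operatorname{gph}D^2Q$ contains a half-line with direction $-c$ for some $c\in\hat C\setminus\{0\}$. The closed cone $\operatorname{gph}D_S^2Q$ then contains $-c$, violating (2.1). The two compactness conditions also fail, because they make every set $D^2Q(x)$ bounded.

Condition (2.1) demands more. Since $\frac12\mathrm{II}_z(w)\in\Gamma_Q$, it excludes $\mathrm{II}_z(w)\in-C_z\setminus\{0\}$. On a hypersurface it is thus a convexity requirement. Corollary 4.2 also covers concave frontiers.

**Remark 4.4.** Corollary 4.2 extends to sets covered, up to an $\mathcal H^n$-null set, by countably many admissible $C^2$ manifolds of dimension $n$. This includes admissible $C^{1,1}$ manifolds [6, 3.1.15].

Moreover, (1.2) holds almost everywhere on *every* $C^2$ hypersurface. At points where admissibility fails, Lemma 3.1 makes its left side empty for almost every $(z,w)$.

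We next show that Theorem 4.1 lists all the restrictions on $(K_Q,K_G)$.

**Theorem 4.5.** *Let $K_1\subset K_2$ be measurable, even fields of closed cones such that, at each point of $\Omega$,*

$$K_1\cap(-C_N)\ne\{0\}\quad\text{or}\quad K_2\subset K_1+C_N.\tag{4.2}$$

*For every $\epsilon>0$ there are a map $G$ with compact graph and a compact set $E\subset I_0$ of measure greater than $1-\epsilon$ with the following properties. We have $E\subset\operatorname{gph}Q$ and $\mathcal H^n(\operatorname{gph}Q\setminus E)=0$, and for almost every $(a,d)\in E\times S^{n-1}$,*

$$\operatorname{gph}D^2Q(a,d)=T\times K_1(a,d),\qquad\operatorname{gph}D^2G(a,d)=T\times K_2(a,d).$$

*Proof.* We first encode the cones by a sequence. Let $\Lambda$ be the set of pairs $(\nu,\nu')\in N^2$, each entry zero or a unit vector, such that $s'\nu'-s\nu\in C_N$ for some $s,s'>0$. Put $\Lambda(a,d)=\operatorname{cl}\Lambda\cap(K_1\times K_2)(a,d)$.

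Every unit vector $\nu\in K_1$ occurs as a first entry in $\Lambda(a,d)$, since $(\nu,\nu)\in\Lambda$. Every unit vector $\nu'\in K_2$ occurs as a second entry. This is clear if $\nu'\in K_1+C_N$. Otherwise (4.2) supplies a unit vector $\nu\in K_1\cap(-C_N)$, and

$$\left(\frac{\nu+\sigma\nu'}{|\nu+\sigma\nu'|},\nu'\right)\in\Lambda$$

tends to $(\nu,\nu')$ as $\sigma\downarrow0$.

List finite $1/j$-nets of $\Lambda$, for $j=1,2,\dots$, one after another as $(\nu_k,\nu_k')$. Let $j_k$ be the index of the net containing the $k$th term, and set

$$U_k=\{(a,d)\mid\operatorname{dist}((\nu_k,\nu_k'),(K_1\times K_2)(a,d))\le1/j_k\}.$$

These sets are measurable and even. The cluster points of $(\nu_k,\nu_k')$ along the indices with $(a,d)\in U_k$ are exactly the points of $\Lambda(a,d)$. Choose $s_k,s_k'\ge1$ and $c_k\in\hat C$ with $s_k'\nu_k'=s_k\nu_k+\pi c_k$, and put $m_k=\max\{s_k,s_k',|c_k|\}$.

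Now we build the graphs. Apply Lemma 3.5 to $U_k$ with $\delta=2^{-k}\epsilon$ and $L=km_k$, obtaining $\eta_k$, $t_k$ and $\Sigma_k$. Write $r_k=\eta_kt_k$, and choose the $t_k$ successively so small that

$$km_kt_k^2\le\lambda r_k/10,\qquad t_{k+1}\le r_k/4.\tag{4.3}$$

Obtain $E$ by removing from $I_0$ the open $r_k$-neighborhoods of all the $\Sigma_k$. Its measure exceeds $1-\epsilon$. Let $\Sigma_k'=\{y\in\Sigma_k\mid\operatorname{dist}(y,E)\le t_k\}$, and define

$$B_k=\Sigma_k'+t_k^2s_k'\nu_k',\qquad A_k=(\Sigma_k'+t_k^2s_k\nu_k)\cup(B_k-t_k^2c_k),$$

$$A=E\cup\bigcup_kA_k,\qquad B=A\cup\bigcup_kB_k.$$

Both $A$ and $B$ are compact, $B\subset A+\hat C$, and $\mathcal H^n(A\setminus E)=0$.

All points of $A_k$ have the same $N$-component, of norm at most $\lambda r_k/10$. Their $T$-components lie within $r_k/10$ of $\Sigma_k'$. By (4.3), these are at distance at least $2r_k/5$ from $E$ and from the $T$-components of every $A_i$ with $i>k$. So $A$ is a $\lambda$-Lipschitz graph. Taking $\operatorname{gph}G=B$, Lemma 3.4 gives $\operatorname{gph}Q=A$.

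It remains to compute the derivatives. Fix $(a,d)\in E\times S^{n-1}$ at which the proof of Theorem 4.1 applies with $M=T$ and $\gamma(s)=a+sd$. By the Borel–Cantelli lemma, we may also assume that Lemma 3.5(a) and (b) hold at $(a,d)$ for all large $k$.

If $k$ is large and $(a,d)\in U_k$, then $a+rd\in\Sigma_k'$ for some $|r|\le t_k$. Hence

$$\gamma(r)+s_kt_k^2\nu_k\in A,\qquad\gamma(r)+s_k't_k^2\nu_k'\in B.$$

Since $s_k,s_k'\ge1$ and $m_kt_k^2\to0$, the definition of $\mathcal K$ gives $\Lambda(a,d)\subset K_Q\times K_G$. Therefore $K_1\subset K_Q$ and $K_2\subset K_G$.

Conversely, let $p_i=a+\tau_id+\tau_i^2\zeta_i\in B$, where $\tau_i\downarrow0$, $\zeta_i\to\zeta$ and $\pi\zeta\ne0$. For large $i$ we have $p_i\in A_k\cup B_k$ with $k=k_i\to\infty$. Comparing $N$-components gives $\tau_i^2=O(m_kt_k^2)$. Thus $\tau_i\le km_kt_k$ for large $i$, and

$$\operatorname{dist}(a+\tau_id,\Sigma_k)=O(m_kt_k^2)=o(r_k).$$

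Lemma 3.5(b) forces $(a,d)\in U_k$ for large $i$. So $\pi\zeta/|\pi\zeta|$ is a limit of vectors $\nu_k$ or $\nu_k'$ along such indices, and it belongs to $K_2$. If all $p_i$ lie in $A$, only the $\nu_k$ occur, and it belongs to $K_1$. $\square$

Just below $C^{1,1}$, the cone structure, the evenness and the order relation all disappear.

**Theorem 4.6.** *Let $\Gamma_1\subset\Gamma_2$ be arbitrary measurable fields of closed, possibly empty, subsets of $N$, and let $\epsilon>0$. There are a map $G$ with compact graph, a compact set $E\subset I_0$ of measure greater than $1-\epsilon$, and a map $\phi:T\to N$ such that:*

(a) *$\phi\in C^{1,\alpha}$ for all $\alpha<1$, its graph is admissible, and $\phi'=0$ on $E$;*

(b) *$\operatorname{gph}Q\subset\operatorname{gph}\phi$, and $\operatorname{gph}Q$ is the union of $\operatorname{gph}(\phi|_E)$ and an $\mathcal H^n$-null set;*

(c) *for almost every $(a,d)\in E\times S^{n-1}$, with $z=(a,\phi(a))$ and $w=(d,0)$,*

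$$\operatorname{gph}D^2Q(z,w)=T\times\Gamma_1(a,d),\qquad\operatorname{gph}D^2G(z,w)=T\times\Gamma_2(a,d).$$

*Proof.* We place small pieces of a Cantor set at widely separated heights. Each piece is surrounded by two screens that carry the desired values and are visible, at second order, from that piece only.

*Step 1: the values.* There are smooth maps $\beta_k,\beta_k':\Omega\to N$, of $C^2$ norm at most $k$, whose sets of finite cluster points are $\Gamma_1$ and $\Gamma_2$ almost everywhere.

To obtain $\beta_k$, take a Castaing representation of $\Gamma_1$ [14, Theorem 14.5] and list each selection infinitely often. Where $\Gamma_1$ is empty, let the $j$th term be $je$. Approximate the $j$th term by a smooth map, within $1/j$ outside a set of measure $2^{-j}$. By the Borel–Cantelli lemma the cluster sets are unchanged almost everywhere. Inserting initial zeros and repeating each term finitely often gives the norm bound. The same procedure gives $\beta_k'$.

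*Step 2: cubes and heights.* We use generations $k\ge k_0$, with $k_0$ large. Cubes of generation $k$ have side $\ell=\ell_k$. Put

$$m=m_k=k^5,\qquad\rho=k^{-2},\qquad\sigma=\ell/m^{2n+1}.$$

For a cube $I$ of generation $k$, let $I^{(s)}$ be the concentric cube of side $(1+s\rho)\ell$. Call $I^{(4)}$ its *halo*.

Start by tiling $I_0$ with equal small cubes, declared to be the halos of generation $k_0$. Inductively, cut each $I$ into $m^n$ equal *cells* $J$, numbered $\iota(J)=1,\dots,m^n$. Cut each cell into cubes of side $\sigma$. These are the halos of the cubes $I'$ of generation $k+1$, the *children* of $J$.

Let $E$ be the intersection, over all generations, of the union of their cubes. Its measure is $\prod_{k\ge k_0}(1+4k^{-2})^{-n}$, which exceeds $1-\epsilon$ for large $k_0$.

Denote centers by $a_J$ and $a_{I'}$, and put $\theta=(1,m^{-1},\dots,m^{1-n})$. Starting from $h=0$ in generation $k_0$, define

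$$h(J)=h(I)+\iota(J)m\ell^2,\qquad h(I')=h(J)+\ell\langle\theta,a_{I'}-a_J\rangle.$$

In particular, $|h(I')-h(J)|\le\ell^2/m$.

*Step 3: screens and graphs.* Take the boundaries $\partial I^{(s)}$ for $2m^n$ equally spaced values $s\in[1,2]$. Assign two of these screens, $\Sigma_J$ and $\Sigma_J'$, to each cell $J$ of $I$. Put

$$b_J(y)=|y-a_J|^2\,\beta_k\!\left(a_J,\frac{y-a_J}{|y-a_J|}\right),$$

and define $b_J'$ in the same way from $\beta_k'$. On the screens, $|b_J|,|b_J'|\le4nk\ell^2\le m\ell^2/8$.

Choose a smooth map $\phi_k$, supported in the cubes $I^{(3)}$ of generation $k$, such that

$$h(I)e+\phi_k=\begin{cases}h(I')e&\text{on }(I')^{(3)},\\ h(J)e+b_J&\text{on }\Sigma_J,\\ (h(J)-m\ell^2/2)e+b_J'&\text{on }\Sigma_J'.\end{cases}$$

The sets listed here and the complement of $I^{(3)}$ are separated by at least $\ell$ times a fixed negative power of $k$. Cutoff functions therefore give

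$$\|\phi_k^{(i)}\|_\infty\le k^b\ell_k^{2-i}\qquad(i=0,1,2),$$

with $b$ independent of $k$ and $\ell_{k_0}$. Since $\ell_{k+1}\le\ell_k/k$, interpolation shows that $\phi=\sum_k\phi_k$ converges in $C^{1,\alpha}$ for every $\alpha<1$. Taking $\ell_{k_0}$ small ensures $\|\phi'\|_\infty\le\lambda$, so the graph is admissible. Each $\phi_k$ is locally constant near $E$, and (a) follows.

On the screens, $\phi$ has the values displayed above. Let $A$ be the graph of $\phi$ over $E$ and all the screens. Obtain $B$ by adding the graphs of $h(J)e+b_J'$ over the screens $\Sigma_J'$. Both sets are compact, and $B\subset A+\mathbb R_+e$. Taking $\operatorname{gph}G=B$, Lemma 3.4 gives (b).

Call the graphs of $h(J)e+b_J$ over $\Sigma_J$ and of $h(J)e+b_J'$ over $\Sigma_J'$ the *sheets of $J$*. The first lies in $A$, and the second in $B\setminus A$.

*Step 4: all other points are invisible.* Put $\chi_k=2m^{n+1}\ell^2$. For large $k_0$,

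$$4\chi_{k+1}\le m^{n+2}\sigma^2=\ell\sigma m^{1-n}\le\ell^2/m.\tag{4.4}$$

Generation $k$ changes heights by at most $3\chi_k/4$, and $\chi_{k+1}\le\chi_k/4$. Hence every $(y,\nu)\in B$ with $y\in I^{(4)}$ satisfies $|\nu-h(I)e|\le\chi_k$.

Fix $a\in E$ and $\delta\in(0,1)$. Let $I$ and $J$ be the cube and cell of generation $k$ containing $a$, and let $I'$ be the child containing it. Then

$$|\phi(a)-h(J)e|\le2\ell^2/m.\tag{4.5}$$

Consider $(y,\nu)\in B$ with $y\in I^{(4)}\setminus(I')^{(4)}$ and $|y_1-a_1|\ge\delta|y-a|$. We claim that, for large $k$, either $(y,\nu)$ lies on a sheet of $J$ or

$$|\nu-\phi(a)|\ge\frac{\delta m}{16n}\,|y-a|^2.\tag{4.6}$$

Suppose first that $y$ lies on a screen or in a child halo of another cell, or that $(y,\nu)$ is a point of $A$ over $\Sigma_J'$. Then $|\nu-\phi(a)|\ge m\ell^2/4$ and $|y-a|^2\le4n\ell^2$, which gives (4.6).

Otherwise, apart from the sheets of $J$, the point $y$ lies in the halo of another child $I''$ of $J$. Write $a_{I''}-a_{I'}=\sigma\Delta$ with $\Delta\in\mathbb Z^n\setminus\{0\}$. Then

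$$|y-a-\sigma\Delta|_\infty\le\sigma,\qquad|\nu-\phi(a)|\ge\ell\sigma|\langle\theta,\Delta\rangle|-2\chi_{k+1}.$$

If $|\Delta|_\infty<m$, then $m^{n-1}\langle\theta,\Delta\rangle$ is a nonzero integer. By (4.4), $|\nu-\phi(a)|\ge m^{n+2}\sigma^2/2$, while $|y-a|^2\le nm^2\sigma^2$. This gives (4.6).

If $|\Delta|_\infty\ge m$, then for large $k$,

$$|\langle\theta,\Delta\rangle|\ge\delta(|\Delta|_\infty-1)-1-\frac{2|\Delta|_\infty}{m}\ge\frac\delta2|\Delta|_\infty.$$

Thus $|\nu-\phi(a)|\ge\delta\ell\sigma|\Delta|_\infty/4$. The distance $|y-a|$ is at most both $2\sqrt n\,\sigma|\Delta|_\infty$ and $\sqrt n\,\ell/m$. Multiplying these two bounds again gives (4.6).

*Step 5: the derivatives.* For $y\in\Sigma_J$ we have $|y-a|\ge\rho\ell/2$ and $|a-a_J|\le\sqrt n\,\ell/m$. Using (4.5), $m\rho^2=k$, and the norm bound on $\beta_k$, we obtain

$$\frac{h(J)e+b_J(y)-\phi(a)}{|y-a|^2}=\beta_k\!\left(a,\frac{y-a}{|y-a|}\right)+O(1/k).\tag{4.7}$$

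The same holds for the second sheet, with $\beta_k'$.

Let $d$ be a unit vector with $d_1\ne0$. Suppose that $z+t_iw+t_i^2\zeta_i\in B$, where $t_i\downarrow0$ and $\zeta_i\to\zeta$. The $T$-component of this point lies in $I^{(4)}\setminus(I')^{(4)}$ for a generation $k=k_i\to\infty$. Its direction from $a$ is $d+O(\ell_k)$.

Since $m_k\to\infty$, inequality (4.6) with $\delta=|d_1|/2$ forces these points onto the sheets of the cells containing $a$, for all large $i$. By (4.7) and $k\ell_k\to0$, the vector $\pi\zeta$ is a cluster point of $\beta_k(a,d)$ or of $\beta_k'(a,d)$. Only the first possibility occurs for points of $A$.

Conversely, fix $\xi\in T$. For every large $k$, the curve $a+td+t^2\xi$ crosses both screens of $J$ at positive times $O(\ell_k)$. By (4.7), every cluster point of $\beta_k(a,d)$ therefore occurs in $T^2(A,z,w)$ with $T$-component $\xi$. Every cluster point of $\beta_k'(a,d)$ occurs likewise in $T^2(B,z,w)$. Step 1 and $\Gamma_1\subset\Gamma_2$ now give (c). $\square$

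For example, the second-order contingent set of a biobjective frontier of positive length can be a line times a prescribed Cantor set at almost every point. The two constructions also show that Corollary 4.2 is sharp.

**Corollary 4.7.** *There are maps $G$ with compact graph and $\mathcal H^n(\operatorname{gph}Q)>0$ for which (1.1) and (1.2) fail, for some $x$, at $\mathcal H^n$-almost every point of the frontier and in almost every tangent direction. One may require either of the following:*

(a) *if $\dim N\ge2$, the frontier lies in the subspace $T$ up to an $\mathcal H^n$-null set;*

(b) *in any codimension, the frontier lies in an admissible $n$-dimensional manifold of class $C^{1,\alpha}$ for all $\alpha<1$.*

*Proof.* Since (1.1) implies (1.2), it suffices to violate (1.2). For (b), use Theorem 4.6 with $\Gamma_1=\emptyset$ and $\Gamma_2=\{0\}$.

For (a), choose a nonzero boundary point $c$ of $C_N$ and a nonzero functional $\mu$ with $\mu\ge0$ on $C_N$ and $\mu(c)=0$. Since $C_N$ is pointed and $\dim N\ge2$, there is $\kappa\notin-C_N$ with $\mu(\kappa)<0$. Apply Theorem 4.5 to

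$$K_1=-\mathbb R_+c,\qquad K_2=K_1\cup\mathbb R_+\kappa.$$

The vector $\kappa$ is $C_N$-minimal in $K_2$ and does not belong to $K_1$. Now use (2.2). $\square$

**Remark 4.8.** Let $\operatorname{int}C\ne\emptyset$, and let $R=\operatorname{WMin}_CG$ be the weak perturbation map. Theorem 4.19 of [7] asserts that the Aubin property implies $D^2R\subset\operatorname{WMin}_CD^2G$ when $Y$ is finite dimensional. This needs a further hypothesis.

Indeed, for $\dim Y\ge2$, apply Theorem 4.6 with $X=\{0\}$, $n=\dim Y-1$, $e\in\operatorname{int}C$ and $\Gamma_1=\Gamma_2=\{0,e\}$. Regard the resulting compact set as a constant map on any parameter space. This map has the Aubin property. Yet at almost every efficient point and in almost every tangent direction, $e\in D^2Q(0)\subset D^2R(0)$ is not weakly minimal in $D^2G(0)$.

## 5. CONCLUSION

On admissible $C^2$ manifolds, the second-order derivatives of $Q$ and $G$ are almost everywhere translated cones. Nesting, evenness and (4.2) are the only restrictions on the pair. On manifolds of class $C^{1,\alpha}$ for all $\alpha<1$, any measurable nested pair of closed sets can occur. The maps in our converse theorems have compact graphs, and their domains need not be all of $X$. We have not classified the pairs that remain possible when $G$ must be Lipschitz on a whole neighborhood of parameters.
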